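# Granger Causality Meets Hilbert's Tenth Problem: Equivalence of Linear Dynamic Networks with Hidden Nodes Is Undecidable

Claude

*Autonomous unpublished manuscript*

Abstract— **If every node of a network of linear dynamic systems is measured, Granger causality and graphical separation tests together recover its skeleton, provided that the network is faithful and has a delay in each loop. A complete extension to hidden nodes would have to say which graphs passive measurements can tell apart, and which links a given spectrum requires. We prove that neither question has an algorithmic answer when the transfer functions are stable, causal and rational, with no bound on their orders. No algorithm decides whether two acyclic graphs with scalar nodes, some of them hidden, generate the same set of observed spectra. This holds for graphs that differ in one link between observed nodes, and it also holds for graphs with a delay on every link. On one fixed graph, it is undecidable whether the exact spectrum of a first-order moving average requires a given link. On another, a one-parameter family of Gaussian processes requires a link exactly when the parameter is irrational, so that no test, computable or not, is consistent on the whole family. The last two results persist for non-rational stable filters. All the results count every network that reproduces the spectrum, including networks with exact cancellations.**

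## I. Introduction

In neuroscience, economics and climate science, the structure of a network often has to be inferred from recordings of its normal operation. When all the nodes are measured, this problem is well understood. Granger causality [1] recovers linear networks with a delay on every link [2], [3], and the PC algorithm recovers the skeleton of a faithful acyclic model [4]. Dimovska and Materassi [5], [6] merged the two approaches. Their Mixed Delay algorithm recovers the skeleton of any faithful Linear Dynamic Influence Model (LDIM) with a delay in each loop. It needs no bound on the orders of the transfer functions, and even without faithfulness it reports no false link [7].

Most real networks have nodes that are not measured. Different graphs can then explain the same data, and the first task of a reconstruction theory is to determine when this happens. For conditional independence models, graphical criteria are known for acyclic graphs [8], ancestral graphs [9] and local independence graphs [10]. For linear non-Gaussian models with hidden variables and cycles, equality of the full sets of distributions has recently been characterized [11]. For static linear Gaussian models, such questions can be decided by quantifier elimination [12], although deciding whether a covariance matrix determines the parameters is hard for the universal theory of the reals [13]. For dynamic networks with hidden nodes, there are graphical descriptions of the generic rank constraints on the spectrum [14] and conditions for identifying transfer functions on a known graph [14], [15]. These results might suggest that a complete theory is within reach for LDIMs.

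In this article we show that no such theory can be effective. Equivalence of LDIM graphs with hidden nodes is undecidable, so no criterion that an algorithm can check characterizes it. Deciding whether a given spectrum requires a link is undecidable as well. The obstruction is also statistical: on a fixed graph, this second question may admit no consistent test. Undecidability is known for conditional independence implication among discrete variables with unbounded alphabets [16], [17]. Here every node carries a scalar signal and the model is linear. We know of no earlier undecidability result for the equivalence of such networks.

Several ingredients are borrowed. The use of an elliptic curve to encode integers by rational functions is due to Denef [18]. Encoding equations by incidences goes back to von Staudt and appears in network coding [19] and in Shitov's theorem on rank-three matrix completion [20]. Together, [18] and [20] already imply that completing a *given* matrix of rational functions to rank three is undecidable. Our use of two groups of inputs and outputs resembles the two-unicast reduction of [21], and the topological obstruction to testing is that of [22], [23]. Two steps are new. The first turns the solvability of one equation into a statement about *all* the spectra of a graph. The second uses the noise of hidden nodes to force arbitrary stable filters to solve the equation by rational functions.

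Section II introduces the models. Section III states the problems and recalls why a given spectrum can be analyzed when nothing is hidden. Section IV contains the main results, Section V gives an example, and the constructions are in the Appendix.

## II. Background notions

### A. Graphs and transfer functions

**Definition 1 (Mixed-delay graphs):** A mixed-delay graph, or simply a graph, is a finite directed graph without self-loops. Each node is marked *observed* or *hidden*, and some links are marked *delayed*. Every directed loop must contain a delayed link. We write $G-\lambda$ for $G$ with the link $\lambda$ removed.

We write transfer functions in the delay variable $w=1/z$.

**Definition 2 (Stable causal filters):** The ring $\mathcal A$ consists of the functions that are continuous on $|w|\le1$, analytic on $|w|<1$ and have real Taylor coefficients. The subring of rational functions in $\mathcal A$ is $\mathcal R$. A filter is *strictly causal* if it vanishes at $w=0$.

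The ring $\mathcal A$ contains every causal filter with an absolutely summable impulse response. In both rings, the *units*, or invertible elements, are the functions with no zero on $|w|\le 1$. The conjugate transpose on the unit circle is denoted by $M^*$. For real-rational matrices, $M^*(w)=M(1/w)^T$. The matrix with a single 1 in position $(i,j)$ is $E_{ij}$.

We use four standard facts.

- **(F1)** $\mathcal R$ is a principal ideal domain. Every square matrix over $\mathcal R$ has a Smith form $U\Sigma V$, with $U,V$ invertible over $\mathcal R$, $\Sigma$ diagonal, and $\Sigma_{11}$ a greatest common divisor of the entries [24].
- **(F2)** A real-rational matrix that is finite, Hermitian and positive definite on the unit circle equals $WW^*$ for some $W$ invertible over $\mathcal R$ [25].
- **(F3)** The first-order theory of the real field is decidable [26].
- **(F4)** Every recursively enumerable set of integers has the form $\{c\in\mathbb Z:\ P(c,\nu)=0\text{ for some }\nu\in\mathbb Z^m\}$, where $P$ has integer coefficients. In particular, no algorithm decides whether an integer polynomial has an integer zero [27].

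### B. Linear Dynamic Influence Models with hidden nodes

We use the models of [5] with scalar nodes. As in [7], transfer functions may have zeros on the unit circle.

**Definition 3 (LDIM on a graph):** An LDIM on $G$ is a system $y=Hy+e$ with the following properties.

- Each $H_{ji}$ is in $\mathcal R$. It is zero if $i\to j$ is not a link, and strictly causal if that link is delayed.
- The noise $e$ is zero-mean and wide-sense stationary. Its spectrum is diagonal, real-rational, finite and positive definite on the unit circle (*topological detectability*).
- Every principal submatrix of $I-H$ is invertible over $\mathcal R$ (*well-posedness*).

A *generalized* LDIM is defined in the same way, with $\mathcal A$ in place of $\mathcal R$ and with continuous noise spectra in place of rational ones.

A link may carry the zero transfer function. On an acyclic graph, well-posedness is automatic.

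**Definition 4 (Spectra of a graph):** $\mathcal M(G)$ is the set of power spectral densities of the observed nodes, over all LDIMs on $G$. The corresponding set for generalized LDIMs is $\mathcal M^g(G)$.

**Definition 5 (Input-output form):** Suppose that the observed nodes are split into *inputs*, which have no parents, and *outputs*. The *triple* of an observed spectrum $\Phi$ is $(\Phi_{\rm in},T,N)$, where
$$T=\Phi_{\rm out,in}\Phi_{\rm in}^{-1},\qquad N=\Phi_{\rm out}-T\Phi_{\rm in}T^*.$$

The triple and the spectrum determine each other. In any LDIM that generates $\Phi$, the matrix $T$ is the transfer matrix from inputs to outputs. The matrix $N$ is the spectrum that the noises of all the other nodes produce at the outputs.

## III. The Problem of Detecting a Link

We regard $G$ as the list of links that prior knowledge does not exclude.

**Definition 6 (Required and detectable links):** A spectrum $\Phi\in\mathcal M(G)$ *requires* the link $\lambda$ if $\Phi\notin\mathcal M(G-\lambda)$. The link is *detectable* if some spectrum requires it. Two graphs with the same observed nodes are *equivalent* if they have the same set $\mathcal M$.

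The required links are exactly those that a method can report with no risk of a false positive. We study two problems.

**Equivalence Problem:** Given two graphs, determine whether they are equivalent. In particular, determine whether a given link is detectable.

**Link Presence Problem:** Given $G$, a link $\lambda$ and $\Phi\in\mathcal M(G)$, determine whether $\Phi$ requires $\lambda$.

Without hidden nodes, the second problem is solvable even for unfaithful networks. The reason is the uniqueness of minimum-phase spectral factors, which also underlies [3].

**Proposition 3.1 (Fully observed networks):** There is an algorithm that, given a graph $G$ with no hidden nodes and a positive definite rational spectrum $\Phi$ with rational coefficients, decides whether $\Phi\in\mathcal M(G)$.

*Proof:* By (F2), $\Phi^{-1}=A_0^*A_0$ with $A_0$ invertible over $\mathcal R$. By (F3), such a factor with algebraic coefficients can be found by trying increasing orders.

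Suppose that an LDIM on $G$ generates $\Phi$. Write $\Phi_e=WW^*$ with $W$ diagonal and invertible over $\mathcal R$. Then $Q=W^{-1}(I-H)A_0^{-1}$ is invertible over $\mathcal R$ and satisfies $Q^*=Q^{-1}$. Hence $Q$ has no poles on the Riemann sphere and is a constant orthogonal matrix. Since $H$ has zero diagonal, $W^{-1}$ is the diagonal part of $QA_0$, and $H=I-WQA_0$. The conditions of Definition 3 are therefore first-order conditions on the entries of $Q$, and (F3) applies. ■

With hidden nodes, the data no longer determine the network up to a constant matrix, and questions of divisibility appear.

**Example 3.2:** Take inputs $y_1,y_2$, outputs $y_3,y_4$, and a hidden node with parents $y_1,y_2$ and children $y_3,y_4$. Add the links $y_1\to y_3$ and $\lambda:y_2\to y_4$. Unit gains through the hidden node, together with $H_{31}=0$ and $H_{42}=w-1$, give
$$T=\begin{pmatrix}1&1\\1&w\end{pmatrix}.$$
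Without $\lambda$, the filters $c_1,c_2$ entering the hidden node and $b_1,b_2$ leaving it would satisfy $b_1c_2=b_2c_1=1$ and $b_2c_2=w$. These equations can be solved at each frequency. They cannot be solved in $\mathcal R$, because $b_2$ and $c_2$ would be units and $w$ is not. Thus the spectrum requires $\lambda$.

In this example a link is required for an arithmetic reason. The next section shows that such reasons can be as complicated as an arbitrary Diophantine equation.

## IV. Main Results

We give two constructions. The first places an equation in the graph alone.

**Theorem 4.1 (Arithmetic in the graph):** From a polynomial $P\in\mathbb Z[\nu_1,\dots,\nu_m]$ one can compute an acyclic graph $G$, with hidden nodes and no delayed links, and a link $\lambda$ from an input to an output, such that:

1. $\mathcal M(G)$ consists of all the positive definite real-rational spectra whose triple has $\Phi_{\rm in}$ diagonal and $T$ over $\mathcal R$.
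2. $\mathcal M(G-\lambda)=\mathcal M(G)$ if and only if $P$ has an integer zero.

One can also compute two acyclic graphs, all of whose links are delayed, that are equivalent if and only if $P$ has an integer zero.

*Proof:* See Appendix C. ■

The second construction lets the equation depend on a gain in the data. For $c\in\mathbb R$, put
$$X^c=\begin{pmatrix}w&1&c\\1&1&1\end{pmatrix}.$$
The *window* $M^\circ$ of an $n\times n$ matrix $M$ is its submatrix in rows $1,2$ and columns $4,5,6$. Let $T_c$ be the $n\times n$ identity with its window replaced by $X^c$, and let $\Phi_c$ be the spectrum with triple $(I,T_c,I)$. This is the spectrum of a first-order moving average. It is generated by a fully observed acyclic network with white noises, one unit delay and otherwise static gains.

**Theorem 4.2 (Arithmetic in the data):** From a polynomial $P\in\mathbb Z[c,\nu_1,\dots,\nu_m]$ one can compute an integer $n$, an acyclic graph $G$ with hidden nodes, $n$ inputs and $n$ outputs, and a link $\lambda$ from an input to an output, such that for every real $c$:

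1. $\Phi_c\in\mathcal M(G)$.
2. If $P(c,\cdot)$ has an integer zero, then $\Phi_c\in\mathcal M(G-\lambda)$.
3. Otherwise, $\Phi_c\notin\mathcal M^g(G-\lambda)$.

*Proof:* See Appendix D. ■

Since $\mathcal M\subseteq\mathcal M^g$, the answer for $\Phi_c$ is the same whether or not non-rational filters are allowed. The two constructions settle the problems of Section III.

**Theorem 4.3 (Undecidability):** For LDIMs with hidden nodes and no bound on the orders, the following hold.

1. No algorithm decides whether a link between two observed nodes of an acyclic graph is detectable. Hence the Equivalence Problem is undecidable. It is also undecidable for acyclic graphs whose links are all delayed.
2. There are a fixed acyclic graph $G$ and a link $\lambda$ such that no algorithm decides, given an integer $c$, whether $\Phi_c$ requires $\lambda$. The same is true for generalized LDIMs.
3. For this graph, no computable function of $c$ bounds the smallest order of an LDIM on $G-\lambda$ that generates $\Phi_c$, when one exists. Here the order is the largest degree of a transfer function or noise spectrum.

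*Proof:* The first statement follows from Theorem 4.1 and (F4). For the second, apply Theorem 4.2 to a polynomial that defines a recursively enumerable, undecidable set of integers. For the third, the existence of an LDIM of bounded order that generates $\Phi_c$ is a first-order statement about finitely many real coefficients. A computable bound would thus contradict the second statement, by (F3). ■

Undecidability does not by itself exclude a consistent estimator, which only has to be correct in the limit. The next result does.

**Theorem 4.4 (No consistent test):** There are a fixed acyclic graph $G$ with hidden nodes and a link $\lambda$ between observed nodes such that $\Phi_c$ requires $\lambda$ if and only if $c$ is irrational. This holds for both LDIMs and generalized LDIMs.

Let the observed process be Gaussian with spectrum $\Phi_c$. For each $L$, consider any test based on $L$ consecutive samples, and let $\pi_L(c)$ be the probability that it reports $\lambda$.

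1. If $\pi_L(c)\le\alpha$ whenever $\lambda$ is not required, then $\pi_L(c)\le\alpha$ for all $c$.
2. It is impossible that $\pi_L(c)\to1$ whenever $\lambda$ is required and $\pi_L(c)\to0$ whenever it is not.

*Proof:* Apply Theorem 4.2 to
$$P=c\,(1+\nu_1^2+\nu_2^2+\nu_3^2+\nu_4^2)-\nu_5.\tag{1}$$
By Lagrange's four-square theorem, $P(c,\cdot)$ has an integer zero exactly when $c\in\mathbb Q$.

The covariance matrix of $L$ samples is positive definite and continuous in $c$. The law of the samples is therefore continuous in total variation, so $\pi_L$ is continuous. The first statement follows because $\mathbb Q$ is dense. By Baire's theorem, a pointwise limit of continuous functions on $\mathbb R$ has a point of continuity. The indicator of the irrationals has none, which proves the second statement. ■

In these constructions, the networks that do without $\lambda$ rely on exact cancellations. The theorems therefore do not contradict guarantees that assume faithfulness, or that exclude a null set of parameters. Undecidability does not, however, depend on special values of the gains in the network that generates the data, as Remark A.4 shows.

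## V. A numerical Example

We illustrate how the graph of Theorem 4.4 explains $c=3/2$ without $\lambda$. Equation (1) has the solution $\nu=(1,0,0,0,3)$. The graph stores an odd integer as the direct feedthrough $p(0)$ of one of three filters that satisfy
$$q^4-w^4p^4=(1-w^4)\,r^2,\qquad q(0)=1 .$$
The integers $\pm1$ are stored by $p=\pm1$ and $q=r=1$, and $0$ is stored as $-1+1$. The integer $3$ is stored by
$$\begin{aligned}
p&=3-6w^4-w^8,\\
q&=1+6w^4-3w^8,\\
r&=1-28w^4+6w^8-28w^{12}+w^{16}.
\end{aligned}$$
Up to sign, these filters appear on links from a hidden node to three of the outputs. The remaining links check that
$$\tfrac32\cdot2-p=6w^4+w^8$$
is strictly causal, which allows the transfer function of $\lambda$ to be zero. For $c=\sqrt2$, no choice of stable causal filters passes all the checks, and $\lambda$ is required.

## VI. Conclusions

With all nodes observed, the spectrum determines a network up to a constant orthogonal matrix, and the links it requires can be computed. With hidden nodes and unbounded orders, this is no longer possible. There is no effective characterization of equivalent graphs, no complete algorithm for link presence and, on some graphs, no consistent test. These limits already hold for acyclic networks of scalar signals.

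A complete theory for hidden nodes must therefore restrict the graphs, bound the orders, or discard some explanations of the data, as faithfulness does. We have studied exact equality of spectra. Whether equivalence up to closure, or up to null sets of parameters, is decidable is not settled here.

## Appendix

### A. Filters that store integers

The first lemma is a variant of Denef's method [18].

**Lemma A.1:**

(a) If $\chi,\eta\in\mathbb R(\tau)$ satisfy $\chi(0)=0$ and $1-\chi^4=(1-\tau^4)\eta^2$, then $\chi'(0)\in\mathbb Z$.

(b) For every odd integer $k$ there are $\hat p,\hat q,\hat r\in\mathbb R[\tau]$ with $\hat p(0)=k$, $\hat q(0)=1$ and $\hat q^4-\tau^4\hat p^4=(1-\tau^4)\hat r^2$.

*Proof:* (a) The function $\chi$ is not constant, since $1-\tau^4$ is not a square. Thus $(\tau,s)\mapsto(\chi,\eta s)$ is a holomorphic self-map of the compact Riemann surface $s^2=1-\tau^4$. This surface has genus one, and its holomorphic differentials are the multiples of $d\tau/s$. The pullback of $d\tau/s$ is $(\chi'/\eta)\,d\tau/s$, so $\mu=\chi'/\eta$ is a constant. Since $\eta(0)=\pm1$, we have $\mu=\pm\chi'(0)\in\mathbb R$.

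Closed curves map to closed curves, so multiplication by $\mu$ sends the period lattice into itself. The real multiples of a shortest nonzero period that lie in the lattice are its integer multiples. Hence $\mu\in\mathbb Z$.

(b) Let $\varphi$ be the lemniscatic sine, so that $\varphi'^2=1-\varphi^4$, $\varphi(0)=0$ and $\varphi'(0)=1$. For odd $k$, the classical multiplication formula gives $\varphi(ku)=\chi(\varphi(u))$ with $\chi\in\mathbb R(\tau)$ [28]. Then $\chi(0)=0$, and differentiation gives
$$\chi'(0)=k,\qquad 1-\chi^4=(1-\tau^4)(\chi'/k)^2.$$
Write $\chi=\tau\hat p/\hat q$ with $\hat q(0)=1$, and take $\hat r=\hat q^2\chi'/k$. ■

Let $P\in\mathbb Z[c,\nu_1,\dots,\nu_m]$, and let $X$ be a $2\times3$ matrix of variables. Consider the following equations, where $i=1,\dots,m$:
$$X_{11}X_{22}=ga,\qquad X_{12}X_{21}=gb,\tag{2}$$
$$q_i^4-a^4p_i^4=(b^4-a^4)r_i^2,\qquad q_i\tilde q_i=1+as_i,\qquad \beta_i^2=\beta_i,\tag{3}$$
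$$P(\gamma,\ bp_1\tilde q_1+\beta_1,\ \dots,\ bp_m\tilde q_m+\beta_m)=as_0,\tag{4}$$
$$X_{13}X_{22}=\gamma X_{12}X_{23}.\tag{5}$$
Equation (5) is omitted if $P$ does not involve $c$. Let $x$ list the variables other than $X$. Let $F(X,x)$ be the sum, over all the equations, of the squared difference of the two sides. Elements of $\mathcal R$ are real on $[-1,1]$, so over $\mathcal R$ the equation $F=0$ is equivalent to the system.

We write $X\sim X'$ if $X$ is obtained from $X'$ by multiplying rows and columns by units of $\mathcal A$.

**Lemma A.2:** Let $c\in\mathbb R$.

(a) If $F(X,x)=0$ for some $X,x$ over $\mathcal R$ with $X\sim X^c$, then $P(c,\cdot)$ has an integer zero.

(b) If $P(c,\cdot)$ has an integer zero, then $F(X^c,\cdot)$ has a zero over $\mathcal R$. If in addition $P$ does not involve $c$, then $F(X,\cdot)$ has a zero over $\mathcal R$ for *every* $X\in\mathcal R^{2\times3}$.

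*Proof:* (a) Since $X\sim X^c$, the product $X_{12}X_{21}$ is a unit and $X_{11}X_{22}=wX_{12}X_{21}$. By (2), $a=wb$. Equation (5), if present, gives $\gamma=c$.

By (3), $q_i(0)\tilde q_i(0)=1$ and $\beta_i\in\{0,1\}$. The functions $\chi=wbp_i/q_i$ and $\eta=b^2r_i/q_i^2$ satisfy the hypotheses of Lemma A.1(a) with $\tau=w$. Hence $(bp_i\tilde q_i)(0)=\chi'(0)$ is an integer. Evaluating (4) at $w=0$ gives an integer zero of $P(c,\cdot)$.

(b) By (F1), we can solve (2) with $a,b$ generating the unit ideal. If both products vanish, take $g=a=0$ and $b=1$. Put $\gamma=c$, which solves (5) when $X=X^c$.

Write the integer zero as $\nu_i=k_i+\beta_i$, with $k_i$ odd and $\beta_i\in\{0,1\}$. Take $\hat p,\hat q,\hat r$ from Lemma A.1(b) for $k_i$. For large $d$, the expressions
$$q_i=b^d\hat q(a/b),\qquad p_i=b^{d-1}\hat p(a/b),\qquad r_i=b^{2d-2}\hat r(a/b)$$
are polynomials in $a,b$ and satisfy the first equation of (3). Modulo $a$, we have $q_i\equiv b^d$ and $bp_i\equiv k_ib^d$. Since $b$ is invertible modulo $a$, suitable $\tilde q_i$ and $s_i$ exist, and $bp_i\tilde q_i\equiv k_i$. The left side of (4) is then congruent to $P(c,\nu)=0$, which gives $s_0$. ■

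### B. From equations to patterns of zeros

**Lemma A.3:** From $F\in\mathbb Z[X,x]$ one can compute an integer $n\ge6$, a set $Z$ of off-diagonal positions of an $n\times n$ matrix disjoint from the window, a position $\zeta\in Z$, and a set $K$ of unordered pairs of distinct indices, with the following properties.

(a) For all $X,x$ over $\mathcal R$, there are $B\in\mathcal R^{n\times3}$ and $C\in\mathcal R^{3\times n}$ such that $M=BC$ has ones on the diagonal, vanishes on $Z\setminus\{\zeta\}$, and satisfies $M^\circ=X$ and $M_\zeta=-F(X,x)$. Moreover, $BB^*$ vanishes on $K$.

(b) Let $B\in\mathcal A^{n\times3}$ and $C\in\mathcal A^{3\times n}$ be such that $M=BC$ has units on the diagonal and vanishes on $Z$. Assume that $B,C$ are rational, or that $B\Gamma B^*$ vanishes on $K$ for some $\Gamma$ that is Hermitian and positive definite on the unit circle. Then $F(X,x)=0$ for some $X,x$ over $\mathcal R$ with $X\sim M^\circ$.

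*Proof:* **Construction.** Start with the entries of $X$ and $x$ and two variables standing for the constants $0$ and $1$. Compute $F$ by a sequence of equations
$$u=u_1u_2+u_3,\tag{6}$$
each of which introduces one new variable, either as $u$ or as $u_3$. The last new variable $f$ has the value $F(X,x)$.

Call the rows $B_i$ *lines*, written in brackets, and the columns $C_j$ *points*, written in parentheses. Declaring $B_i$ and $C_j$ *incident* means putting $(i,j)$ in $Z$. The indices $1,2,3$ form the *frame*, and $B_i$ and $C_j$ are incident for distinct $i,j\le3$.

Each object in the table below receives a new index. The object of the other kind with the same index is its *partner*. Rows 5–11 are repeated for each variable $u$, and rows 12–13 for each equation (6). Row 14 is repeated for $j=1,2,3$, with index $3+j$.

| Row | Template | Incident with |
|---|---|---|
| 1 | $o=(1,1,\underline1)$ | |
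| 2 | $[-1,0,\underline1]$ | $o$ |
| 3 | $[0,-1,\underline1]$ | $o$ |
| 4 | $[\underline1,-1,0]$ | $o$ |
| 5 | $h_u=[0,\underline1,-u]$ | $C_3$ if $u$ is the constant 0; $o$ if $u$ is the constant 1 |
| 6 | $(u,u,\underline1)$ | $h_u$, line 4 |
| 7 | $v_u=[\underline1,0,-u]$ | point 6 |
| 8 | $(u,1,\underline1)$ | $v_u$, line 3 |
| 9 | $[\underline1,-u,0]$ | point 8 |
| 10 | $s_u=(u,\underline1,0)$ | line 9 |
| 11 | $t_u=(u,0,\underline1)$ | $v_u$ |
| 12 | $[\underline1,-u_1,-u_3]$ | $s_{u_1}$, $t_{u_3}$ |
| 13 | $(u,u_2,\underline1)$ | $v_u$, $h_{u_2}$, line 12 |
| 14 | $(X_{1j},X_{2j},\underline1)$ | $v_{X_{1j}}$, $h_{X_{2j}}$ |

The underlined coordinate is the *pivot*. The template of a partner is the coordinate vector of that pivot. Whenever a template, including that of a partner, has a literal $0$ in coordinate $k$, the object is declared incident with the frame object of index $k$. We also declare $h_f$ incident with $C_3$, and call this position $\zeta$.

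Finally, for each line $\ell$ among $B_3$ and the $h_u$, we add a *mirror* line $\ell'$ with a new index. It is incident with $C_1$ only, and its partner has no incidences. The set $K$ consists of the index pairs of $\ell$ and $\ell'$.

**Part (a).** Give the frame the coordinate vectors, and give every object with a template the value of that template. Each incidence is checked directly, and $M_\zeta=-f$.

For the mirrors, take $B_3'=[0,1,0]$ and $h_u'=[0,p,q]$, where $p,q$ are coprime real polynomials in $w$ with $p/q=u^*$. Then $h_u(h_u')^*=p^*-uq^*=0$. A Bézout identity supplies a partner whose product with the mirror is 1.

**Part (b).** We may multiply lines and points by units. We may also replace $(B,C,\Gamma)$ by $(BS,\ S^{-1}C,\ S^{-1}\Gamma (S^{-1})^*)$ for an invertible $S$. These operations preserve the hypotheses and change $M^\circ$ only within its class under $\sim$. If $B,C$ are rational, all the operations below take place over $\mathcal R$.

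The leading $3\times3$ block of $M$ is diagonal and invertible, so we may assume that the frame consists of the coordinate vectors. The literal zeros of the templates are then true zeros. The product of an object with its partner is a unit and a multiple of the pivot. Hence every pivot is a unit, and we scale it to 1.

Now $o=(o_1,o_2,1)$. The incidences of rows 2 and 3 show that $o_1$ and $o_2$ are units. After applying $S=\mathrm{diag}(o_1,o_2,1)$ and rescaling, we have $o=(1,1,1)$, and rows 2–4 agree with their templates.

Define the value of each variable $u$ by $h_u=[0,1,-u]$. The two constants receive their intended values. Going down the table, the listed incidences force each object to equal its template. The third incidence of row 13 then states (6), the incidence $\zeta$ states $f=0$, and row 14 gives $M^\circ=X$. Thus $F(X,x)=0$ over $\mathcal A$. If $B,C$ are rational, the proof is complete.

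Otherwise, we use the mirrors to show that every value $u$ is rational. Put $h_\infty=B_3$. The lines $h_u$, $h_\infty$ and their mirrors have first coordinate zero, so we regard them as vectors with two coordinates. Let $\Gamma_0$ be the corresponding $2\times2$ block of $\Gamma$.

A mirror vanishes nowhere on the unit circle, because its product with its partner is a unit. At each point of the circle, $\ell\,\Gamma_0(\ell')^*=0$ therefore gives $\Gamma_0(\ell')^*=\kappa_\ell\,(\ell_2,-\ell_1)^T$ with $\kappa_\ell\ne0$. For any two of these lines $\ell,k$,
$$\det\Gamma_0\cdot\overline{\det(\ell',k')}=\kappa_\ell\kappa_k\det(\ell,k).\tag{7}$$
Define the following elements of $\mathcal A$:
$$f_1=\det(h_u',h_0')\det(h_1',h_\infty'),\qquad f_2=\det(h_u',h_\infty')\det(h_1',h_0').$$
Without the primes, these two products equal $u$ and $1$. By (7), $f_2$ has no zero on the circle, and there
$$u(w)=\overline{f_1(w)}\big/\overline{f_2(w)}=f_1(1/w)\big/f_2(1/w).$$
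The right side is meromorphic on $|w|>1$, including infinity, and has finitely many poles. It is continuous up to the circle. By Morera's theorem it continues $u$ to a meromorphic function on the Riemann sphere. Hence $u\in\mathcal R$. ■

### C. Proof of Theorem 4.1

Take $F$ from Appendix A, and $n,Z,\zeta$ from Lemma A.3.

**The graph.** There are three groups of inputs $\mathsf I_1,\mathsf I_2,\mathsf I_3$, of sizes $n,n,3$, and three groups of outputs $\mathsf O_1,\mathsf O_2,\mathsf O_3$, of sizes $n,n,2$. The hidden nodes are four layers $\mathsf L_1,\dots,\mathsf L_4$ of size $n$, three *relays*, and $2n+2$ *sources*. The links and their transfer matrices are as follows.

| From → to | Links present | Matrix |
|---|---|---|
| $\mathsf I_1\to\mathsf L_1$ and $\mathsf I_2\to\mathsf L_2$ | all | $V_1$, $V_2$ |
| $\mathsf L_2\to\mathsf O_1$ and $\mathsf L_4\to\mathsf O_2$ | all | $U_1$, $U_2$ |
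| $\mathsf L_k\to\mathsf L_{k+1}$, $k=1,2,3$ | node $i$ to node $i$ | $D_k$ |
| $\mathsf L_1\to$ relays and relays $\to\mathsf L_3$ | all | $C$, $B$ |
| $\mathsf L_1\to\mathsf L_4$ | node $j$ to node $i$, if $i\ne j$ and $(i,j)\notin Z$ | $Y$ |
| $\mathsf L_3\to\mathsf O_3$ | node $i$ to node $i$, $i=1,2$ | $D_4$ |
| $\mathsf I_3\to\mathsf L_1$ | node $j$ to node $3+j$ | $D_5$ |
| sources → outputs | all | $W$ |

The matrices $D_1,\dots,D_5$ are square and diagonal. We add all the direct links from $\mathsf I_s$ to $\mathsf O_r$, except for $(r,s)\in\{(1,1),(2,2),(2,1),(3,3)\}$. The link $\lambda$ goes from the first node of $\mathsf I_1$ to the first node of $\mathsf O_2$, and has transfer function $H_\lambda$. The four exceptional blocks of $T$ are
$$T_{11}=U_1D_1V_1,\qquad T_{22}=U_2D_3D_2V_2,\qquad T_{33}=D_4(BC)^\circ D_5,\tag{8}$$
$$T_{21}=U_2\big(D_3(D_2D_1+BC)+Y\big)V_1+H_\lambda E_{11}.\tag{9}$$
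The other blocks can be set freely through the direct links.

**Reduction to $T$.** Every spectrum of $G$ has the form stated in the theorem. Conversely, once $T$ is realized, any admissible $\Phi_{\rm in}$ and $N$ can be realized with it. Give the inputs the spectrum $\Phi_{\rm in}$, the sources unit white noise, and every other node white noise of variance $\varepsilon$. These last noises contribute $\varepsilon N_0$ at the outputs, for a fixed rational $N_0$. For small $\varepsilon$, the matrix $N-\varepsilon N_0$ is positive definite on the circle, and (F2) gives $W$ with $WW^*=N-\varepsilon N_0$. It remains to determine which blocks (8)–(9) are attainable.

**Attaining arbitrary blocks.** Fix $T_{11},T_{22},T_{21},T_{33}$ over $\mathcal R$, and write $\zeta=(i_0,j_0)$. We treat two cases together.

- *The polynomial $P$ has an integer zero.* Put $H_\lambda=0$. By Lemma A.2(b), choose $x$ with $F(T_{33},x)=0$. Take a Smith form $T_{21}=U\Sigma V$.
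- *The link $\lambda$ is available.* Put $x=0$. Choose $H_\lambda$ so that $T_{21}-H_\lambda E_{11}$ has an entry equal to 1. By (F1) and a permutation, this matrix equals $U\Sigma V$, with $U,V$ invertible, $\Sigma$ diagonal and $\Sigma_{i_0i_0}=1$.

Apply Lemma A.3(a) to $X=T_{33}$ and $x$, and denote the resulting factorization by $M=B_0C$. Put $\mu=M_\zeta$. In the first case $\mu=0$, so in both cases $\mu\Sigma E_\zeta=\mu E_\zeta$.

Choose a real $\kappa$ larger than every $|\Sigma_{ii}|$ on the closed disk, and set
$$D_1=D_3=I,\qquad D_2=\Sigma+\kappa I,\qquad B=-\kappa B_0,\qquad Y=\kappa(M-I-\mu E_\zeta).$$
Then $D_2$ is invertible over $\mathcal R$, and $Y$ vanishes on the diagonal and on $Z$. Moreover,
$$D_3(D_2D_1+BC)+Y=\Sigma-\kappa\mu E_\zeta=\Sigma\,(I-\kappa\mu E_\zeta).$$
Since $E_\zeta^2=0$, the invertible matrices $U_2=U$ and $V_1=(I+\kappa\mu E_\zeta)V$ give (9). Equations (8) hold with
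$$U_1=T_{11}V_1^{-1},\qquad V_2=(UD_2)^{-1}T_{22},\qquad D_4=-I/\kappa,\qquad D_5=I.$$
This proves statement 1 and the "if" part of statement 2.

**The converse.** Suppose that $\mathcal M(G-\lambda)=\mathcal M(G)$. Then (8)–(9) have a solution with $H_\lambda=0$ for
$$T_{11}=T_{22}=I,\qquad T_{21}=0,\qquad T_{33}=X^1 .$$
Taking determinants in the first two equations of (8) shows that $U_1,U_2,V_1,V_2,D_1,D_2,D_3$ are invertible over $\mathcal R$. By (9),
$$BC=-D_2D_1-D_3^{-1}Y.$$
Thus $BC$ has units on the diagonal and vanishes on $Z$. Every row and column of $X^1$ contains a 1, so the diagonal entries of $D_4$ and $D_5$ are units, and $(BC)^\circ\sim X^1$. Lemmas A.3(b) and A.2(a) give an integer zero of $P$.

**A delay on every link.** Give level 0 to the inputs, level $k$ to $\mathsf L_k$, level 2 to the relays, level 4 to the sources and level 5 to the outputs. In both $G$ and $G-\lambda$, replace each link that rises $k$ levels by a chain of $k$ delayed links through new hidden nodes.

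Such a chain realizes exactly the filters in $w^k\mathcal R$. The set of attainable matrices $T$ is therefore multiplied by $w^5$. The reduction to $T$ is unchanged, because the new nodes can be given noise of variance $\varepsilon$, and $(wW)(wW)^*=WW^*$. The two new graphs are thus equivalent exactly when $G$ and $G-\lambda$ are. ■

### D. Proof of Theorem 4.2

Take $F$ from Appendix A, and $n,Z,\zeta,K$ from Lemma A.3.

**The graph.** There are $n$ inputs, $n$ outputs and three hidden relays. Every input is a parent of every relay, and every relay is a parent of every output. There is a direct link from input $j$ to output $i$ whenever $(i,j)$ lies outside the diagonal, the window and $Z$. The link $\lambda$ is one further direct link, in position $\zeta$. For each pair of outputs not in $K$, there is a hidden source whose only children are those two outputs.

Thus $T=BC+Y$, where $C$ and $B$ describe the links into and out of the relays, and $Y$ collects the direct links.

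**Statements 1 and 2.** If $P(c,\cdot)$ has an integer zero, choose $x$ with $F(X^c,x)=0$ by Lemma A.2(b). Otherwise, take $x=0$. Let $B,C$ be given by Lemma A.3(a) for $X^c$ and $x$. Then $Y=T_c-BC$ is supported on the direct links, and the transfer function of $\lambda$ is $F(X^c,x)$.

It remains to obtain $N=I$. Give the inputs and sources unit white noise, and the relays white noise of variance $\varepsilon^2$. The relays contribute $\varepsilon^2BB^*$ to $N$, and this matrix vanishes on $K$.

Let $m_{ij}=(BB^*)_{ij}$. Choose a finite Blaschke product $\theta\in\mathcal R$ that cancels the poles of all the $m_{ij}$ inside the disk, so that $\theta\theta^*=1$ and $\theta m_{ij}\in\mathcal R$. For $i<j$ with $\{i,j\}\notin K$, let the source of this pair enter output $i$ through $-\varepsilon\theta m_{ij}$ and output $j$ through $\varepsilon\theta$. It contributes $-\varepsilon^2m_{ij}$ to $N_{ij}$.

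The total contribution of the hidden nodes is then $\varepsilon^2\Delta$, with $\Delta$ diagonal, rational and independent of $\varepsilon$. For small $\varepsilon$, we can give the outputs the noise spectrum $I-\varepsilon^2\Delta$. This LDIM generates $\Phi_c$.

**Statement 3.** Suppose that a generalized LDIM on $G-\lambda$ generates $\Phi_c$. Then $BC$ agrees with $T_c$ on the diagonal, on the window and on $Z$.

Let $\Gamma$ be the noise spectrum of the relays, which is positive definite by topological detectability. Two outputs that form a pair in $K$ share no source. Hence $(B\Gamma B^*)_{ij}=N_{ij}=0$ for $\{i,j\}\in K$. Lemmas A.3(b) and A.2(a) now give an integer zero of $P(c,\cdot)$. ■

**Remark A.4 (Arbitrary gains):** Suppose that $P$ does not involve $c$. Let $G_0$ be the fully observed graph whose links are the diagonal and window positions.

If $P$ has an integer zero, then $\mathcal M(G_0)\subseteq\mathcal M(G-\lambda)$. Indeed, given the transfer matrix $T$ of an LDIM on $G_0$, apply Lemmas A.2(b) and A.3(a) with $X=T^\circ$. Multiply $C_i$ for $i\le2$, and $B_i$ for $i\ge3$, by the $i$-th diagonal entry of $T$. This preserves the window and the zeros on $Z$ and $K$. The noise construction above applies to any diagonal $N$.

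If $P$ has no integer zero, multiply the nonzero entries of $T_1$ by arbitrary nonzero real gains, and choose any admissible noises on $G_0$. Up to $\sim$, the new window is some $X^c$ with $w$ replaced by $\kappa w$, where $\kappa\ne0$. The proof of Lemma A.2(a) applies with $\tau=\kappa w$, so the resulting spectrum is not in $\mathcal M^g(G-\lambda)$. The undecidable answer is therefore the same for every choice of nonzero gains.
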